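# Lower Bounds for the Regularization Error in Stress Tracking of Perfect Plasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the stress of quasi-static perfect plasticity is approximated when the flow rule is regularized by viscosity $\lambda$ (Yosida regularization) and hardening $\varepsilon$. The displacement is prescribed on the whole boundary, and there are no loads. With $\mu=\lambda+\varepsilon$, the $L^2$-error of the stress is $O(\mu^{1/4})$ if the solution satisfies a $BV\cap L^\infty$ condition that permits slip. We show that the exponent $1/4$ is optimal in this class. For the von Mises condition in any dimension $n\ge2$, there are smooth data with error of exact order $\mu^{1/3}$, and there is a bounded initial stress with Yosida error $\lambda^{1/4+o(1)}$. For the Tresca condition with $n=3$, there are smooth data with error of exact order $\mu^{1/4}$. The same orders occur for the optimal pairs of control and final stress in regularized stress tracking problems.

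**Key words.** Perfect plasticity, Yosida regularization, vanishing hardening, convergence rates, Dirichlet control

**AMS subject classifications.** 49J40, 49M20, 74C05

## 1. Introduction

Our starting point is the stress tracking problem of Meyer and Walther [6], here with end time one and pure Dirichlet conditions:

$$
\tag{P}
\left\{\begin{aligned}
\min\quad & J(\sigma,\ell):=\tfrac12\|\sigma(1)-\sigma_d\|_{L^2(\Omega)}^2+\tfrac\alpha2\|\dot\ell\|_{L^2(\mathcal X_c)}^2,\\
\text{s.t.}\quad & \operatorname{div}\sigma=0,\quad \sigma=\mathbb C(\nabla^su-z),\quad \dot z\in\partial I_{\mathcal K}(\sigma)\quad\text{in }\Omega,\\
& u=u_D\ \text{ on }\partial\Omega,\qquad \sigma(0)=\sigma_0,\\
& u_D=\mathcal G\ell+\mathfrak a,\qquad \ell(0)=\ell(1)=0 .
\end{aligned}\right.
$$

The state consists of the displacement $u$, the stress $\sigma$ and the plastic strain $z$, and $\mathcal K$ is the set of admissible stresses. The control $\ell$ modifies the boundary motion $\mathfrak a$ through a linear operator $\mathcal G$.

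In [6], the flow rule is replaced by $\dot z\in\partial I_\lambda(\sigma-\varepsilon\mathbb Bz)$, where $\partial I_\lambda$ is the Yosida approximation. The stresses and, up to subsequences, the global minimizers are shown to converge strongly as $\mu=\lambda+\varepsilon\to0$. No rate is given, and we ask which rates are possible.

The natural candidate is $\mu^{1/2}$, which holds if the plastic strain rate is square integrable. We show that it fails once the body slips along its boundary. The following table lists our results for the $L^2$-error of the stress.

| Yield condition | Setting | Error | Theorem |
|---|---|---|---|
| any convex set | every BV-regular solution (Definition 3.3) | $O(\mu^{1/4})$ | 3.4 |
| von Mises, $n\ge2$ | example with smooth data | $\asymp\mu^{1/3}$ | 4.5 |
| von Mises, $n\ge2$ | example with smooth $u_D$ and bounded $\sigma_0$, for $\lambda>0$ | $\mu^{1/4+o(1)}$ | 4.7 |
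| Tresca, $n=3$ | example with smooth data | $\asymp\mu^{1/4}$ | 5.2 |

All three examples are BV-regular, so the exponent in the first line cannot be improved, not even for the von Mises condition. Theorem 6.1 transfers the examples to (P).

In each example, the regularization spreads the slip over a thin layer. Under the von Mises condition, this layer drags material along the wall and thereby stresses the bulk. A suitable initial stress makes the layer thickness oscillate, which amplifies the effect. Under the Tresca condition, the layer has to carry a hoop strain that plastic flow cannot absorb.

We briefly review related work. Convergence without rates goes back to Suquet [9] for vanishing viscosity; see [2] for vanishing hardening. For fixed positive hardening, the rate $\lambda^{1/2}$ follows from [5, Proposition 3.5], which builds on [3]. Its proof needs a square integrable plastic strain rate, and this may fail to exist in perfect plasticity, even under displacement loading [4]. Layers of thickness $\mu^{1/3}$ and $\mu^{1/2}$ are known for Bingham fluids from formal asymptotics and computations [8, 1], and they motivate our trial fields. The mollification argument behind our upper bound is familiar from total variation minimization, see e.g. [10]. Our initial stresses use Westergaard's representation [11]. We are not aware of earlier examples in which the stress of the above regularization converges more slowly than $\mu^{1/2}$ under pure Dirichlet loading.

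Section 2 fixes the setting, and Section 3 contains the upper bound. The examples are constructed in Sections 4 and 5. Section 6 returns to the control problem.

## 2. Notation and Standing Assumptions

**Notation.** We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$, also for vector and tensor fields. Matrices carry the Frobenius norm, $\tau^D$ is the deviator of $\tau$, and $a\odot b=\frac12(a\otimes b+b\otimes a)$. Bochner spaces such as $C(L^2)$ refer to the time interval $[0,1]$. Generic constants $c,C>0$ never depend on $\lambda$ or $\varepsilon$, and $A\asymp B$ means $cB\le A\le CB$.

**Domain and coefficients.** The domain $\Omega\subset\mathbb R^n$, $n\geq2$, is bounded and Lipschitz, with boundary $\Gamma$ and outer normal $\nu$. The tensors $\mathbb C$ and $\mathbb B$ are constant, symmetric and coercive, and $\mathbb A=\mathbb C^{-1}$.

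**Stresses.** The set $K\subset\mathbb R^{n\times n}_s$ is closed and convex, with support function $I_K^*(p)=\sup_{\tau\in K}\tau:p$. Within $L^2(\Omega;\mathbb R^{n\times n}_s)$ we define
$$
\mathcal K=\{\tau:\tau(x)\in K\text{ a.e.}\},\qquad \mathcal E=\{\tau:(\tau,\nabla^sv)=0\ \ \forall v\in H^1_0(\Omega;\mathbb R^n)\}.
$$
For $\lambda>0$ we have $\partial I_\lambda(\tau)=(\tau-\pi_{\mathcal K}\tau)/\lambda$, where $\pi_{\mathcal K}$ is the projection onto $\mathcal K$. We set $I_0=I_{\mathcal K}$, the indicator function.

**Data and parameters.** We assume $u_D\in H^1(H^1)$ and $\sigma_0\in\mathcal E\cap\mathcal K$, and put $z_0=\nabla^su_D(0)-\mathbb A\sigma_0$. The parameters satisfy $\lambda,\varepsilon\ge0$ and $0<\mu=\lambda+\varepsilon\le1$. As in [6], $\lambda=0$ is only allowed if $\sigma_0-\varepsilon\mathbb Bz_0\in\mathcal K$. This is no restriction when $z_0=0$.

## 3. State Equation

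### 3.1. Definitions and Auxiliary Results

**Definition 3.1 (Reduced and regularized solutions).** The *reduced solution* is the function $\sigma\in H^1(L^2)$ with values in $\mathcal E\cap\mathcal K$ and $\sigma(0)=\sigma_0$ such that, for a.a. $t$,
$$
(F,\tau-\sigma)\le0\quad\forall\tau\in\mathcal E\cap\mathcal K,\qquad\text{where } F:=\nabla^s\dot u_D-\mathbb A\dot\sigma. \tag{3.1}
$$
The *regularized solution* is the triple $(u_\mu,\sigma_\mu,z_\mu)\in H^1(H^1\times L^2\times L^2)$ with initial value $(u_D(0),\sigma_0,z_0)$ such that, for a.a. $t$,
$$
\sigma_\mu\in\mathcal E,\quad u_\mu-u_D\in H_0^1,\quad \nabla^su_\mu=\mathbb A\sigma_\mu+z_\mu,\quad \dot z_\mu\in\partial I_\lambda(\sigma_\mu-\varepsilon\mathbb Bz_\mu). \tag{3.2}
$$

Both exist and are unique [6, Section 3]. The index $\mu$ stands for the pair $(\lambda,\varepsilon)$. With $q_\mu:=\sigma_\mu-\varepsilon\mathbb Bz_\mu-\lambda\dot z_\mu$, the flow rule in (3.2) says that, almost everywhere,
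$$
q_\mu\in K,\qquad \dot z_\mu:(q_\mu-\tau)\ge0\quad\forall\tau\in K. \tag{3.3}
$$
We set $e_\mu=\sigma_\mu-\sigma$ and $Z=z_\mu(1)-z_0$, and we introduce
$$
E_\mu=\|e_\mu(1)\|,\qquad R_\mu=\int_0^1(\dot z_\mu,q_\mu-\sigma)\,dt,\qquad D_\mu=\|e_\mu\|_{C(L^2)}^2+\mu\|Z\|^2+R_\mu .
$$
The integrand of $R_\mu$ is nonnegative by (3.3). All our lower bounds concern $E_\mu$, so they also apply to the norms of $e_\mu$ in $C(L^2)$ and $H^1(L^2)$.

**Lemma 3.2 (Energy estimate).** *Let $g_0,g_1,g_2\in L^2(0,1)$ be nonnegative. Suppose that, for a.a. $t$,*
$$
(F,\tau-\sigma)\le g_0+g_1\|\tau-\sigma\|+g_2\|\tau-q\|\qquad\forall\tau\in\mathcal E,\ q\in\mathcal K. \tag{3.4}
$$
*Then, with $C$ depending only on $\mathbb C$ and $\mathbb B$,*
$$
D_\mu\le C\big(\|g_0\|_{L^1}+\|g_1\|_{L^2}^2+\mu\|g_2\|_{L^2}^2+\mu\|z_0\|^2\big).
$$

*Proof.* Since $e_\mu\in\mathcal E$, (3.2) gives $(\mathbb A\dot e_\mu+\dot z_\mu,e_\mu)=(F,e_\mu)$. By the definition of $q_\mu$, this reads
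$$
\frac12\frac d{dt}\big[(\mathbb Ae_\mu,e_\mu)+\varepsilon(\mathbb Bz_\mu,z_\mu)\big]+\lambda\|\dot z_\mu\|^2+(\dot z_\mu,q_\mu-\sigma)=(F,e_\mu).
$$
We apply (3.4) with $\tau=\sigma_\mu$ and $q=q_\mu$ and integrate in time. For
$$
X^2:=\|e_\mu\|^2_{C(L^2)}+\varepsilon\|z_\mu\|^2_{C(L^2)}+\lambda\|\dot z_\mu\|_{L^2(L^2)}^2+R_\mu
$$
we obtain
$$
X^2\le C\big(\varepsilon\|z_0\|^2+\|g_0\|_{L^1}+(\|g_1\|_{L^2}+\sqrt\mu\,\|g_2\|_{L^2})X\big).
$$
Young's inequality and $\mu\|Z\|^2\le4X^2$ finish the proof. ∎

If $F=p+\nabla^sw$ with $w(t)\in H^1_0$ and a plastic strain rate $p\in L^2(L^2)$, $p\in\partial I_{\mathcal K}(\sigma)$, then (3.4) holds with $g_0=g_1=0$ and $g_2=\|p\|$. This recovers the rate $\mu^{1/2}$.

### 3.2. An Upper Bound in the Presence of Slip

Let $Y=BV(\Omega)\cap L^\infty(\Omega)$, equipped with the sum of the two norms.

**Definition 3.3 (BV-regular solution).** Let $\sigma\in H^1(L^2)\cap L^\infty((0,1)\times\Omega)$ take values in $\mathcal E\cap\mathcal K$, with $\sigma(0)=\sigma_0$, and let $F=\nabla^s\dot u_D-\mathbb A\dot\sigma$. We call $\sigma$ a *BV-regular solution* if there are $g\in L^2(0,1)$ and vector fields $w(t)$ such that, for a.a. $t$, we have $\|F\|_Y+\|w\|_Y\le g$ and
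$$
(F,\tau-\sigma)+(w,\operatorname{div}\tau)\le0\qquad\forall\tau\in\mathcal K\cap C^\infty(\overline\Omega). \tag{3.5}
$$

Inequality (3.5) is the weak flow rule of [7, Definition 3.4] for the velocity $\dot u=\dot u_D-w$. For smooth $u_D$, the bound on $F$ and $w$ means that the stress rate and the velocity have $Y$-norms that are square integrable in time. The velocity may jump inside $\Omega$ and along $\Gamma$.

**Theorem 3.4 (Upper bound).** *A BV-regular solution $\sigma$ is the reduced solution, and*
$$
\|\sigma_\mu-\sigma\|_{C(L^2)}\le C\mu^{1/4}.
$$

*Proof.* Since $\Omega$ is Lipschitz, there are a finite smooth partition of unity $\{\chi_i\}$ on $\overline\Omega$, vectors $b_i$, and $h_0\in(0,1]$ such that
$$
\overline B(x+hb_i,h)\subset\Omega\qquad\text{for all }x\in\overline\Omega\cap\operatorname{supp}\chi_i\text{ and }0<h\le h_0.
$$
Let $\varrho_i$ be the standard mollifier on $B(hb_i,h)$. We extend all fields by zero and set $T_if(x)=\int\varrho_i(\xi)f(x+\xi)\,d\xi$. The adjoint is $T_i^*f=\varrho_i*f$. Define
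$$
w_h=\sum_iT_i^*(\chi_iw)\in C_c^\infty(\Omega),\qquad F_h=\sum_iT_i^*(\chi_iF+w\odot\nabla\chi_i),\qquad p_h=F_h-\nabla^sw_h .
$$

For $q\in\mathcal K$, the smooth field $\sum_i\chi_iT_iq$ belongs to $\mathcal K$ by convexity. Inserting it in (3.5) gives $(p_h,q)\le(F,\sigma)$. For $\tau\in\mathcal E$ we have $(p_h,\tau)=(F_h,\tau)$. Therefore
$$
(F,\tau-\sigma)\le(F-F_h,\sigma)+(F-F_h,\tau-\sigma)+(p_h,\tau-q).
$$

Extension by zero is bounded from $BV(\Omega)$ to $BV(\mathbb R^n)$, and $F=\sum_i(\chi_iF+w\odot\nabla\chi_i)$. The usual mollifier estimates thus yield
$$
\|F-F_h\|_{L^1}\le Chg,\quad\|F_h\|_{L^\infty}\le Cg,\quad\|\nabla w_h\|_{L^1}\le Cg,\quad\|\nabla w_h\|_{L^\infty}\le Cg/h.
$$
Because $\|f\|^2\le\|f\|_{L^1}\|f\|_{L^\infty}$, (3.4) holds with $g_0=Chg$, $g_1=Ch^{1/2}g$ and $g_2=Ch^{-1/2}g$.

Taking $q=\tau\in\mathcal E\cap\mathcal K$ and letting $h\to0$ proves (3.1). Lemma 3.2 then gives $D_\mu\le C(h+\mu/h)$, and we choose $h=h_0\sqrt\mu$. ∎

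### 3.3. Stationary Solutions

In our examples, the body is at rest while the wall slides along it. The data are
$$
\sigma_0=\bar\sigma\in\mathcal E\cap\mathcal K\cap L^\infty,\qquad u_D(t)=u_0+tW,\qquad u_0\in H^1,\quad W\in C^\infty(\overline\Omega). \tag{3.6}
$$

**Lemma 3.5 (Stationary solutions).** *Suppose that some constant matrix $M_0\in K$ satisfies*
$$
(\bar\sigma-M_0,\nabla^sW)=0,\qquad (W\odot\nu):(\tau-M_0)\le0\ \text{ a.e. on }\Gamma\quad\forall\tau\in K.
$$
*Then $\sigma\equiv\bar\sigma$ is a BV-regular solution. Moreover, for all $v\in W+H^1_0$ and all symmetric $p\in L^2$,*
$$
D_\mu\le C\Big(\int_\Omega\big(I_K^*(p)-\bar\sigma:p\big)dx+\|\nabla^sv-p\|^2+\mu\|p\|^2+\mu\|z_0\|^2\Big), \tag{3.7}
$$
*where $C$ depends only on $\mathbb C$ and $\mathbb B$.*

*Proof.* We have $F=\nabla^sW$. For $w=W$, the left-hand side of (3.5) equals $\int_\Gamma(W\odot\nu):(\tau-M_0)\le0$. This proves the first claim. For $\tau\in\mathcal E$ and $q\in\mathcal K$,
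$$
(F,\tau-\bar\sigma)=(p,q-\bar\sigma)+(\nabla^sv-p,\tau-\bar\sigma)+(p,\tau-q),
$$
so (3.7) follows from Lemma 3.2. ∎

In this situation, $U:=u_\mu(1)-u_0$ satisfies
$$
U\in W+H^1_0,\qquad\nabla^sU=\mathbb Ae_\mu(1)+Z. \tag{3.8}
$$

## 4. The von Mises Yield Condition

We write $y=x_2$, $x'=(x_1,x_3,\dots,x_n)$ and $Q=(-1,1)^{n-1}$. We fix a smooth function $\chi$ with $\chi=1$ on $(-\infty,\frac18]$ and $\chi=0$ on $[\frac14,\infty)$. Throughout this section we work under the following

**Assumption 4.1.**

1. $K=\{\tau:|\tau^D|\le\sqrt2\}$. Other yield stresses are obtained by scaling.
2. $\{x'\in Q,\ 0<y<\frac12\}\subset\Omega\subset\{0<y<1\}$. For instance, $\Omega$ may be a box or a smooth convex body with a flat side.
3. $W=-\phi(x')\chi(y)\mathbf e_1$, where $\phi=\varphi^2$ and $0\ne\varphi\in C_c^\infty(Q)$.

Constants in this section depend only on $\Omega$, $\mathbb C$, $\mathbb B$, $\varphi$ and $\chi$.

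### 4.1. A Family of Initial Stresses

Let $M=2\,\mathbf e_1\odot\mathbf e_2$ and $M'=\mathbf e_1\otimes\mathbf e_1-\mathbf e_2\otimes\mathbf e_2$. For a holomorphic function $\Phi$ of $\zeta=x_1+iy$ on $\{y>0\}$, with derivative $f$, set
$$
\Sigma[\Phi]=(\operatorname{Re}\Phi)I-y\big((\operatorname{Re}f)M+(\operatorname{Im}f)M'\big).
$$
This field is divergence free by the Cauchy–Riemann equations, and
$$
|(M+\Sigma[\Phi])^D|=\sqrt2\,|1-yf|. \tag{4.1}
$$
We use $\Sigma_\infty:=\Sigma[\zeta]=x_1I-yM$. For integers $N\ge2$ we also use $\Sigma_N:=\Sigma[\Phi_N]$, where
$$
\Phi_N=\zeta+\frac{2i}N\log(1-e^{iN\zeta}),\qquad f_N=\Phi_N'=\frac{1+e^{iN\zeta}}{1-e^{iN\zeta}},\qquad P_N:=\operatorname{Re}f_N>0 .
$$
Along the wall $y=0$, the pressure of $\Sigma_\infty$ is linear, whereas that of $\Sigma_N$ is a staircase with jumps on the grid $G_N=\frac{2\pi}N\mathbb Z$.

**Lemma 4.2.** *For $N\geq2$, $0<y<1$ and $d>0$, the following hold.*

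(a) *$y|f_N|^2\le2P_N$.*

(b) *$|\Sigma_N-\Sigma_\infty|\le CN^{-1}e^{-Ny/2}$, and hence $\|\Sigma_N-\Sigma_\infty\|\le CN^{-3/2}$.*

(c) *$\int_{-1}^1P_N\,dx_1\le C$. The part of this integral where $\operatorname{dist}(x_1,G_N)\ge d$ is at most $Cy/d$.*

(d) *$M+\Sigma_N\in\mathcal E\cap\mathcal K$ and $(\Sigma_N,\nabla^sW)=0$. The same holds for $\Sigma_\infty$.*

*Proof.* Let $\omega=e^{iN\zeta}$. Then $P_N=(1-|\omega|^2)/|1-\omega|^2$, so that
$$
|f_N|^2\le\frac{1+|\omega|}{1-|\omega|}P_N=\coth(Ny/2)\,P_N.
$$
Since $y\coth(Ny/2)\le y+2/N\le2$, we obtain (a).

Assertion (b) follows from
$$
|\operatorname{Re}\Phi_N-x_1|=\tfrac2N|\arg(1-\omega)|\le\tfrac\pi Ne^{-Ny},\qquad y|f_N-1|\le\frac{2y}{e^{Ny}-1}\le\tfrac2Ne^{-Ny/2}.
$$

The Poisson kernel $P_N$ has mean one over each period in $x_1$, which gives the first part of (c). Furthermore, $1-|\omega|^2\le2Ny$ and $|1-\omega|\ge N\operatorname{dist}(x_1,G_N)/\pi$. Thus
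$$
P_N\le \frac{Cy}{N\operatorname{dist}(x_1,G_N)^2}.
$$
Integration over at most $2N$ periods gives the second part.

The inclusions in (d) follow from (a), (b) and (4.1). Finally, integration by parts shows that, for small $\eta>0$,
$$
\int_{\Omega\cap\{y>\eta\}}\Sigma_N:\nabla^sW\,dx=-\eta\int_Q\phi\,P_N(x_1,\eta)\,dx'.
$$
By (c), this tends to zero with $\eta$. For $\Sigma_\infty$, replace $P_N$ by $1$. ∎

We consider the data (3.6) with
$$
\bar\sigma=M+\sum_{j\ge1}m_j\Sigma_{N_j},\qquad m_j\ge0,\quad\sum_jm_j\le1, \tag{4.2}
$$
and with any $u_0$ such that $\|z_0\|\le\|\mathbb A\bar\sigma\|$, for example $u_0=0$.

By Lemma 4.2 and convexity, $\bar\sigma$ lies in $\mathcal E\cap\mathcal K$ and is bounded independently of $m_j$ and $N_j$. On $\Gamma$, the field $W$ vanishes except on $\{x'\in Q,\ y=0\}$, where $W\odot\nu=\frac12\phi M$. Hence Lemma 3.5 applies with $M_0=M$.

### 4.2. Two Estimates for the Boundary Layer

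We first bound $D_\mu$ by means of a trial layer of variable thickness. Put $P=\sum_jm_jP_{N_j}$.

**Lemma 4.3 (Trial layer).** *Let $\Lambda\ge1$ and $0<h\le1/(8\Lambda)$. Let $a\in C^2(\mathbb R)$ satisfy $0<a\le h$, $|a'|\le\Lambda a$ and $|a''|\le\Lambda^2a$. Then*
$$
D_\mu\le C\Big(\int_{-1}^1\int_0^{a(x_1)}P\,dy\,dx_1+\mu\int_{-1}^1\frac{dx_1}{a(x_1)}+h^2\Lambda^3\Big).
$$

*Proof.* With $a=a(x_1)$, define
$$
\psi=\begin{cases}\phi\,\big(y-\frac{y^2}{2a}\big),&y\le a,\\[2pt] \frac12\phi\,a\,\chi(\Lambda y),&y\ge a,\end{cases}
\qquad v=-\partial_y\psi\,\mathbf e_1+\partial_1\psi\,\mathbf e_2 .
$$
The function $\psi$ is $C^1$ across $y=a$. So $v$ is Lipschitz and divergence free, and $v=W$ on $\Gamma$. In the layer $L=\{x'\in Q,\ 0<y<a\}$ we set
$$
p=\mathbf e_1\odot\nabla v_1+\partial_yv_2\,\mathbf e_2\otimes\mathbf e_2=:\frac\phi{2a}M+p',
$$
and we put $p=0$ elsewhere. Then $\operatorname{tr}p=0$ and $p':M=0$. The entries of $p'$ are multiples of $\partial_j\partial_y\psi$ with $j\ne2$, whence
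$$
|p'|\le C(|\nabla\phi|+\Lambda\phi)\le C\Lambda\sqrt\phi .
$$

We now estimate the terms in (3.7). Inside $L$, the difference $\nabla^sv-p$ only contains $\partial_j\partial_1\psi$ with $j\neq2$. These derivatives are bounded by $Ch\Lambda^2$, and so are all second derivatives of $\psi$ outside $L$. As $\psi=0$ for $y\geq1/\Lambda$, we get $\|\nabla^sv-p\|^2\le Ch^2\Lambda^3$. From $|p|\le C/a$ and $\|z_0\|\le C$ we get
$$
\|p\|^2+\|z_0\|^2\le C\int_{-1}^1\frac{dx_1}a.
$$

It remains to bound the integral in (3.7). Its integrand vanishes outside $L\cap\{\phi>0\}$. On this set,
$$
I_K^*(p)-M:p=\Big(\frac{\phi^2}{a^2}+2|p'|^2\Big)^{1/2}-\frac\phi a\le\frac a\phi|p'|^2\le Ch\Lambda^2 .
$$
Moreover, Young's inequality, $y\le a$ and Lemma 4.2(a) give
$$
-\Sigma_N:p\le\frac{\phi y}aP_N+\sqrt2\,y|f_N||p'|\le\phi P_N+\frac\phi ay^2|f_N|^2+\frac a\phi|p'|^2\le3\phi P_N+Ch\Lambda^2 .
$$
Hence $I_K^*(p)-\bar\sigma:p\le CP+Ch\Lambda^2$ in $L$. Since $|L|\le Ch$, the claim follows. ∎

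A small value of $D_\mu$ forces the true layer to be thick. The next lemma detects this with a second admissible stress, whose distance to the yield surface grows linearly in $y$.

**Lemma 4.4 (Lower bound by comparison).** *There are $c_1,C_1,d_0>0$ with the following property. Let $m>0$ and $\tau\in\mathcal E$ satisfy*
$$
(\tau,\nabla^sW)=0,\qquad|(\bar\sigma+\tau)^D|\le\sqrt2\,(1-my)\ \text{ in }\Omega.
$$
*If $0<d\le d_0$ and $D_\mu\le d$, then*
$$
c_1\frac{m\mu}d\le d+C_1\|\tau\|\,E_\mu .
$$

*Proof.* By (3.3), $\dot z_\mu$ is trace free and $\dot z_\mu:q_\mu=\sqrt2|\dot z_\mu|$. Thus
$$
\dot z_\mu:(q_\mu-\bar\sigma-\tau)\ge\sqrt2\,my\,|\dot z_\mu|.
$$
We integrate in space and time. By (3.8) we have $(\tau,\nabla^sU)=(\tau,\nabla^sW)=0$, so
$$
\sqrt2\,m\int_\Omega y|Z|\,dx\le R_\mu-(\tau,Z)=R_\mu+(\tau,\mathbb Ae_\mu(1))\le d+C_1\|\tau\|E_\mu. \tag{4.3}
$$

Testing (3.8) with $M$ gives $(M,Z)\ge\int_Q\phi\,dx'-C\sqrt{d_0}$. For small $d_0$, this implies $\int_\Omega|Z|\,dx\ge2c_0$ with a constant $c_0>0$. On the other hand,
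$$
\int_{\Omega\cap\{y<\eta\}}|Z|\,dx\le C\sqrt\eta\,\|Z\|\le C\sqrt{\eta d/\mu}\le c_0
$$
if $\eta=c\mu/d$ with $c$ small. Consequently $\int_\Omega y|Z|\,dx\ge c_0\eta$. Inserting this in (4.3) proves the lemma. ∎

### 4.3. Smooth Data

**Theorem 4.5 (Exact order 1/3).** *Under Assumption 4.1, let $\sigma_0=M$ and $u_D(t,x)=(\mathbb AM)x+tW(x)$. Then, for all $\lambda,\varepsilon\ge0$ with $\mu>0$ small enough,*
$$
c\mu^{1/3}\le E_\mu\le\|\sigma_\mu-\sigma\|_{C(L^2)}\le C\mu^{1/3}.
$$

*Proof.* Here $P=0$ and $z_0=0$. Lemma 4.3 with $a\equiv h=\mu^{1/3}$ and $\Lambda=1$ gives $D_\mu\le C\mu^{2/3}=:d$, which contains the upper bound. Lemma 4.4 with $\tau=\Sigma_\infty$ and $m=1$ gives $c\mu^{1/3}\le C\mu^{2/3}+CE_\mu$. This is the lower bound for small $\mu$. ∎

### 4.4. Optimality of the Exponent 1/4

We now superpose staircases on finer and finer grids. The trial layer is pinched at the grid points, where $P$ concentrates. The comparison stress replaces one staircase by a linear pressure, which is a very small change in $L^2$.

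**Proposition 4.6.** *There are $\kappa\in(0,\frac14]$, $\theta\in(0,1)$ and $c_2>0$ with the following property. In (4.2), let $m_j=\kappa^j$, and let $N_j\ge2$ be any integers such that $N_j$ divides $N_{j+1}$. Then, for every $k\geq1$,*
$$
E_\mu\ge c_2\,\mu^{1/2}N_k^{3/2}\qquad\text{whenever}\quad\mu\le\mu_k:=\theta^kN_k^{-6}.
$$

*Proof.* Let $\kappa\le\frac14$ be arbitrary for the moment. The constants below do not depend on it. Put
$$
N=N_k,\qquad \beta=\kappa^{k+1},\qquad h=\sqrt{\mu/\beta}.
$$
Choose a smooth $2\pi$-periodic function $b$ with $\beta\le b\le1$ and
$$
b=\beta\text{ on }[-\beta,\beta],\quad b=1\text{ on }[2\beta,2\pi-2\beta],\quad|b'|\le C_0/\beta,\quad|b''|\le C_0^2/\beta^2,
$$
where $C_0\ge1$ is an absolute constant. Set $a(x_1)=h\,b(Nx_1)$ and $\Lambda=C_0N\beta^{-2}$, and assume
$$
\mu\le\beta^3\Lambda^{-6},\qquad\text{that is,}\qquad h\Lambda^3\le\beta. \tag{4.4}
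$$
Since $\beta\le\frac1{16}$, the hypotheses of Lemma 4.3 hold. The mean of $1/b$ is at most $2$, so
$$
\mu\int_{-1}^1\frac{dx_1}a\le \frac{C\mu}h=C\beta h.
$$

Next we estimate $A_j:=\int_{-1}^1\int_0^aP_{N_j}\,dy\,dx_1$ with the help of Lemma 4.2(c).

- For $j>k$ we use $A_j\le Ch$ and $\sum_{j>k}m_j\le2\beta$.
- For $j\le k$ we have $G_{N_j}\subset G_N$. Where $\operatorname{dist}(x_1,G_{N_j})<\beta/N$, the thickness is therefore $a=\beta h$, and this region contributes at most $C\beta h$ to $A_j$. The remaining region contributes at most $Ch^2N/\beta\le Ch^2\Lambda\le C\beta h$.

Together with (4.4), Lemma 4.3 yields
$$
D_\mu\le d:=C_2\beta h,
$$
with $C_2$ independent of $\kappa$, $k$ and the $N_j$. We now fix
$$
\kappa=\min\Big\{\frac14,\ \frac{d_0}{C_2},\ \frac{c_1}{2C_2^2}\Big\}.
$$
In particular, $d\le d_0$.

Let $\tau=m_k(\Sigma_\infty-\Sigma_N)$. Then $\bar\sigma+\tau$ is a convex combination of admissible stresses in which $M+\Sigma_\infty$ has weight $m_k$. Since $(M+\Sigma_\infty)^D=(1-y)M$, Lemma 4.4 applies with $m=m_k$. Using $\mu=\beta h^2$, $\beta=\kappa m_k$ and Lemma 4.2(b), we obtain
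$$
\frac{c_1}{C_2}m_kh\le C_2\kappa\,m_kh+Cm_kN^{-3/2}E_\mu .
$$
By the choice of $\kappa$, it follows that $E_\mu\ge c_2hN^{3/2}\ge c_2\mu^{1/2}N^{3/2}$.

Finally, (4.4) reads $\mu\le\kappa^{15(k+1)}C_0^{-6}N^{-6}$. This follows from $\mu\le\mu_k$ if we take $\theta=\kappa^{30}C_0^{-6}$. ∎

**Theorem 4.7 (The exponent 1/4 is optimal).** *Let Assumption 4.1 hold, and let $u_D(t)=tW$, $\lambda>0$ and $\varepsilon\geq0$.*

(i) *There is a bounded $\sigma_0\in\mathcal E\cap\mathcal K$ such that the solution is BV-regular and, for all small $\mu$,*
$$
\mu^{1/4}\exp\big(-C\sqrt{\log(1/\mu)}\big)\le E_\mu\le\|\sigma_\mu-\sigma\|_{C(L^2)}\le C\mu^{1/4}.
$$

(ii) *For every function $\rho$ with $\rho(\mu)=o(\mu^{1/4})$, there are a bounded $\sigma_0\in\mathcal E\cap\mathcal K$ and a sequence $\mu_k\to0$ such that the solution is BV-regular and $E_\mu\ge\rho(\mu)$ whenever $\mu\in\{\mu_k\}$.*

*Proof.* We take $\sigma_0=\bar\sigma$ from Proposition 4.6. Regularity and the upper bound follow from Lemma 3.5 and Theorem 3.4.

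For (i), let $N_j=2^{j^2}$. Given $\mu\le\mu_1$, choose $k$ with $\mu_{k+1}<\mu\le\mu_k$. Then
$$
E_\mu\ge c_2\mu^{1/4}(\mu_{k+1}N_k^6)^{1/4}=c_2\mu^{1/4}\big(\theta^{k+1}2^{-6(2k+1)}\big)^{1/4}\ge\mu^{1/4}e^{-Ck}.
$$
Moreover, $\mu\le2^{-6k^2}$ implies $k\le\sqrt{\log(1/\mu)}$.

For (ii), Proposition 4.6 gives $E_\mu\ge c_2\theta^{k/4}\mu_k^{1/4}$ at $\mu=\mu_k$, and $c_2$ and $\theta$ do not depend on the $N_j$. It suffices to choose each $N_k$ as a multiple of $N_{k-1}$ that is so large that $\rho(\mu_k)\le c_2\theta^{k/4}\mu_k^{1/4}$. ∎

**Remark 4.8 (Pure hardening).** Let $n=2$ and let $\mathbb C$ be isotropic. Since $\operatorname{div}\bar\sigma=0$ and $\operatorname{tr}\bar\sigma$ is harmonic, $\mathbb A\bar\sigma$ satisfies Saint-Venant's compatibility condition on a rectangle $(-l,l)\times(0,1)$ containing $\Omega$. Hence $\mathbb A\bar\sigma=\nabla^su_0$ for some $u_0\in H^1$. For $u_D=u_0+tW$ we then have $z_0=0$, and the same proof covers $\lambda=0$ as well.

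**Remark 4.9 (Stress-free initial state).** If $z_0=0$, the state $\bar\sigma$ is reached from the stress-free state by the elastic loading $u_D=(1+t)u_0$ for $-1\le t\le0$. During this phase, the original and the regularized stress both equal $(1+t)\bar\sigma$. So the examples in Theorem 4.5, Remark 4.8 and Theorem 5.2 below can be produced by boundary displacements alone.

## 5. The Tresca Yield Condition

For the Tresca condition, the order $1/4$ is attained without loss and with smooth data. We use cylindrical coordinates $(r,\vartheta,x_3)$ and now write $y=r-x_3$, so that $dx=r\,dr\,d\vartheta\,dy$.

**Assumption 5.1.**

1. $n=3$, and $K$ consists of the symmetric matrices whose largest and smallest eigenvalues differ by at most $1$.
2. $\Omega\cap\{1<r<2,\ |y|<\frac12\}=\{1<r<2,\ 0<y<\frac12\}=:\Omega'$. For instance, $\Omega$ may be a smooth body with a dent whose flank is conical.
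3. $W=s\,\phi(r)\chi(y)(\mathbf e_r+\mathbf e_3)$ in $\Omega'$ and $W=0$ elsewhere. Here $s>0$, $0\neq\phi\in C_c^\infty(1,2)$ and $0\le\phi\le1$.

**Theorem 5.2 (Exact order 1/4).** *Under Assumption 5.1, let $\sigma_0=\bar\sigma=\mathbf e_3\otimes\mathbf e_3$ and $u_D(t,x)=(\mathbb A\bar\sigma)x+tW(x)$. There is $s_0>0$ such that, for $s\le s_0$ and all $\lambda,\varepsilon\ge0$ with $0<\mu\le\frac1{64}$,*
$$
c\,s\,\mu^{1/4}\le E_\mu\le\|\sigma_\mu-\sigma\|_{C(L^2)}\le C\,s\,\mu^{1/4}.
$$

*Proof.* No constant in this proof depends on $s$. Let $G=\mathbf e_3\otimes\mathbf e_3-\mathbf e_r\otimes\mathbf e_r$. Then $I_K^*(G)=1=\bar\sigma:G$. At points of $\Gamma$ with $W\ne0$, we have $\nu=(\mathbf e_3-\mathbf e_r)/\sqrt2$ and $W\odot\nu=s\phi G/\sqrt2$. So Lemma 3.5 applies with $M_0=\bar\sigma$, and $z_0=0$.

Let $h=\sqrt\mu$. In $\Omega'\cap\{y<h\}$ we set $v=(1-y/h)W$ and $p=s\phi G/h$, and we extend both by zero. The integral in (3.7) vanishes, and $\nabla^sv-p=(1-y/h)\nabla^sW$ in the layer. Thus
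$$
D_\mu\le Cs^2(h+\mu/h)\le Cs^2\sqrt\mu, \tag{5.1}
$$
which proves the upper bound. By (3.8) and Korn's inequality, (5.1) also gives $\|\nabla U\|\le Cs\mu^{-1/4}$.

For the lower bound, consider
$$
g(y)=\int_1^2\int_0^{2\pi}\phi(r)\,U_r\,d\vartheta\,dr,\qquad 0\le y<\tfrac12.
$$
It satisfies $g(0)=c_0s$ with $c_0=2\pi\int\phi^2\,dr$, and $\|g'\|_{L^2}\le C\|\nabla U\|\le Cs\mu^{-1/4}$. Hence $g\ge c_0s/2$ on $[0,\eta]$ for $\eta=c\sqrt\mu$ with $c$ small.

Let $\Theta=\phi\,\mathbf e_\vartheta\otimes\mathbf e_\vartheta$ in $\Omega'\cap\{y<\eta\}$ and $\Theta=0$ elsewhere. The hoop strain of $U$ is $(U_r+\partial_\vartheta U_\vartheta)/r$. Its second term integrates to zero in $\vartheta$, so
$$
(\Theta,\nabla^sU)=\int_0^\eta g\,dy\ge c\,s\sqrt\mu .
$$
All eigenvalues of $\bar\sigma+\Theta$ lie in $[0,1]$, so this field belongs to $\mathcal K$. Testing (3.3) with it gives $(\Theta,Z)\le R_\mu$. From (3.8) and (5.1) we conclude
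$$
c\,s\sqrt\mu\le(\Theta,\mathbb Ae_\mu(1))+R_\mu\le C\mu^{1/4}E_\mu+Cs^2\sqrt\mu .
$$
For small $s$, the last term is absorbed on the left. ∎

## 6. Approximation of Optimal Controls

It remains to show that optimization cannot compensate for the error in the state. Let $\alpha>0$, let $\mathcal X_c$ be a Hilbert space, and let $\mathcal G:\mathcal X_c\to H^1(\Omega;\mathbb R^n)$ be linear and compact, as in [6]. We write $\mathcal S_\mu(\ell)$ for the regularized stress with $u_D=\mathcal G\ell+\mathfrak a$. The regularized problem is
$$
\min_{\ell\in H_0^1(\mathcal X_c)}J(\mathcal S_\mu(\ell),\ell). \tag{P$_\mu$}
$$
It has a global minimizer [6, Section 4.2].

**Theorem 6.1 (Order of convergence of global minimizers).** *Take the data of Theorem 4.5, 4.7 or 5.2. Let $\mathfrak a$ be the Dirichlet datum used there, let $E_\mu$ be the corresponding error, and set $\sigma_d=\sigma_0$. Then $\ell=0$ is the unique global minimizer of* (P)*. The optimal value is zero, and the objective grows at least quadratically around this minimizer. Every global minimizer $\ell_\mu$ of* (P$_\mu$) *satisfies*
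$$
\|\mathcal S_\mu(\ell_\mu)(1)-\sigma_0\|+\|\dot\ell_\mu\|_{L^2(\mathcal X_c)}\asymp E_\mu,\qquad J(\mathcal S_\mu(\ell_\mu),\ell_\mu)\asymp E_\mu^2 .
$$
*In particular, for the data of Theorems 4.5, 4.7(i) and 5.2, the optimal pair of control and final stress converges with order $\mu^{1/3}$, $\mu^{1/4+o(1)}$ and $\mu^{1/4}$, respectively.*

*Proof.* The control $\ell=0$ yields $\sigma\equiv\sigma_d$, and $J\ge\frac\alpha2\|\dot\ell\|_{L^2(\mathcal X_c)}^2$ for every control. This proves the assertions on (P).

Let $\tilde\sigma$ and $\tilde z$ be the differences of the regularized states for the controls $\ell$ and $0$. Both vanish at $t=0$. The monotonicity of $\partial I_\lambda$ gives
$$
\frac12\frac d{dt}\big[(\mathbb A\tilde\sigma,\tilde\sigma)+\varepsilon(\mathbb B\tilde z,\tilde z)\big]\le(\nabla^s\mathcal G\dot\ell,\tilde\sigma).
$$
Hence $\|\tilde\sigma\|_{C(L^2)}\le C\|\dot\ell\|_{L^2(\mathcal X_c)}$, uniformly in $\lambda$ and $\varepsilon$. By the triangle inequality and optimality,
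$$
E_\mu\le\|\mathcal S_\mu(\ell_\mu)(1)-\sigma_0\|+C\|\dot\ell_\mu\|_{L^2(\mathcal X_c)}\le CJ(\mathcal S_\mu(\ell_\mu),\ell_\mu)^{1/2}\le CJ(\mathcal S_\mu(0),0)^{1/2}\le CE_\mu .
$$
All quantities in this chain are therefore comparable. ∎

**Remark 6.2 (Additional smoothing).** For the von Mises condition, [6, Section 5.1] replaces $\partial I_\lambda$ by a differentiable map $A_\delta$ with $\|A_\delta(\tau)-\partial I_\lambda(\tau)\|\le C\delta/\lambda$ for all $\tau$ and $\delta\le\frac12$. Let $\varepsilon=0$. The monotonicity argument just used shows that this changes the stress by at most $C\delta/\lambda$ in $C(L^2)$, uniformly in $\ell$. The orders in Theorems 4.5 and 4.7(i), and their consequences in Theorem 6.1, therefore persist if $\delta=o(\lambda^{4/3})$. This includes the exponentially small $\delta$ required in [6].

**Remark 6.3 (Open questions).** We do not know whether Theorem 3.4 remains true without BV-regularity or for mixed boundary conditions. For the von Mises condition with smooth data and a BV-regular solution, our results place the worst exponent in $[\frac14,\frac13]$ but do not determine it.

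## References

[1] N. J. Balmforth, R. V. Craster, D. R. Hewitt, S. Hormozi, and A. Maleki, *Viscoplastic boundary layers*, J. Fluid Mech. 813 (2017), 929–954.

[2] S. Bartels, A. Mielke, and T. Roubíček, *Quasi-static small-strain plasticity in the limit of vanishing hardening and its numerical approximation*, SIAM J. Numer. Anal. 50 (2012), 951–976.

[3] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[4] I. Gudoshnikov, *Regularity lost: the fundamental limitations and constraint qualifications in the problems of elastoplasticity*, arXiv:2412.13068.

[5] H. Meinlschmidt, C. Meyer, and S. Walther, *Optimal control of an abstract evolution variational inequality with application to homogenized plasticity*, arXiv:1909.13722.

[6] C. Meyer and S. Walther, *Optimal control of perfect plasticity, Part I: Stress tracking*, arXiv:2001.02969.

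[7] C. Meyer and S. Walther, *Optimal control of perfect plasticity, Part II: Displacement tracking*, arXiv:2003.09619.

[8] J. G. Oldroyd, *Two-dimensional plastic flow of a Bingham solid*, Proc. Cambridge Philos. Soc. 43 (1947), 383–395.

[9] P.-M. Suquet, *Sur les équations de la plasticité: existence et régularité des solutions*, J. Mécanique 20 (1981), 3–39.

[10] J. Wang and B. J. Lucier, *Error bounds for finite-difference methods for Rudin–Osher–Fatemi image smoothing*, SIAM J. Numer. Anal. 49 (2011), 845–868.

[11] H. M. Westergaard, *Bearing pressures and cracks*, J. Appl. Mech. 6 (1939), A49–A53.
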